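# How many rounds does simulation-based inference need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based inference computes posteriors for models that can be sampled but whose likelihood cannot be evaluated. Amortised methods finish simulating before the data arrive, whereas sequential methods steer the simulations towards the data over several rounds. Experiments favour sequential methods, yet it has been unclear how much they can save and how many rounds they need. We settle both questions for $d$-dimensional exponential families with an unknown base measure, at least $d$ observations, and Fisher information with eigenvalues in $[1,\kappa]$. With $R$ rounds, accuracy at every population in the bulk of the prior costs $\exp\{\Theta(d(1-\kappa^{-1/2})^{2R})\}$ simulations, up to polynomial factors. The lower bound holds for all algorithms, and an explicit procedure attains it. This determines the number of rounds needed for a given budget up to an additive constant. In particular, order $\log d$ rounds are necessary and sufficient for a polynomial budget, while amortisation costs $e^{\Theta(d)}$ even with unlimited active learning. If the error is only averaged over the prior, amortisation remains superpolynomial, but becomes quasi-polynomial under a Poincaré condition.

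*Keywords:* adaptivity, amortised inference, exponential family, lower bound, simulation-based inference

## 1 Introduction

Simulation-based inference makes Bayesian analysis possible for models that are specified by a program (Cranmer et al., 2020). Its main cost is usually the number of simulator calls. An amortised method spends these calls in advance and can then serve any dataset. A sequential method works on one dataset, choosing each batch of calls in the light of the earlier ones (Papamakarios and Murray, 2016; Greenberg et al., 2019). Calls within a batch run in parallel, so the number of rounds is a second cost. This raises the question of how many simulations an extra round can save.

Benchmarks and applications find that sequential methods use their budget better (Lueckmann et al., 2021; Bahl and Das, 2026). There are also accuracy guarantees for particular estimators (Frazier et al., 2024; Li and Tang, 2026), which we review in Section A of the supplementary material (SM).

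However, such results cannot tell whether the gap is inherent or would vanish with a better network, loss or design. To our knowledge, no superpolynomial separation from all amortised methods has been proved, and the number of rounds needed has remained open.

We resolve these questions for exponential families whose base measure is accessible only through the simulator.

- Methodologically, we give a procedure that simulates one dataset per round to approach the true parameter, and then recovers the posterior by reweighting a final batch. It uses no normal approximation.
- Theoretically, we determine the value of a round. (i) Each round multiplies the exponent of the optimal budget by $(1-\kappa^{-1/2})^2$, up to an overall constant, and no algorithm achieves a better factor. (ii) Amortised methods need exponentially many simulations to be accurate at every population, where our procedure needs polynomially many. (iii) A superpolynomial gap remains when the population is drawn from the prior.

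Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the SM.

## 2 Framework and methodology

### 2.1 Problem setup

Let $h$ be an unknown probability measure on $\mathbb R^d$ with a finite Laplace transform, and define
$$A_h(\theta)=\log\int e^{\theta^\top x}h(dx),\qquad P_{h,\theta}(dx)=e^{\theta^\top x-A_h(\theta)}h(dx).$$
We observe $\mathcal D_n=\{Y_i\}_{i=1}^n$, drawn independently from a population $P_{h,\theta_\star}$, with sample mean $\bar Y$. Under the prior $\pi=\mathcal N(0,I_d)$, the posterior is
$$\Pi_h(d\theta)\propto\exp\{n\theta^\top\bar Y-nA_h(\theta)\}\,\pi(d\theta).$$
A *call* to the simulator at any $\theta\in\mathbb R^d$ returns one independent draw from $P_{h,\theta}$.

An *$R$-round procedure with budget $T$* sees $\mathcal D_n$ and makes at most $T$ calls in $R$ batches. Each batch may depend on the data, the earlier batches and private randomness. The procedure then returns a distribution $\hat\Pi$. An *amortised procedure* may use any number of batches, but must complete them before seeing $\mathcal D_n$. Computation is unrestricted in both cases.

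With TV denoting total variation distance, let $e(h,\theta_\star)=\mathbb E\,\mathrm{TV}(\hat\Pi,\Pi_h)$. We consider the errors
$$e_{\rm fix}(h)=\sup_{\|\theta_\star\|\le2\sqrt d}e(h,\theta_\star),\qquad e_{\rm avg}(h)=\int e(h,\theta_\star)\,\pi(d\theta_\star).$$
The ball has prior mass at least $1-e^{-d/2}$, so $e_{\rm avg}\le e_{\rm fix}+e^{-d/2}$.

### 2.2 Simulation and inference procedure

The procedure takes an accuracy $\varepsilon$ and a bound $\kappa>1$ on the Fisher information. Throughout, we write
$$\beta=\sqrt\kappa,\qquad q=1-1/\beta,\qquad\lambda=\kappa/(\kappa-1).$$
If necessary, $R$ is first reduced to the smallest positive integer with $dq^{2R}\le1$.

**Step 1: Approach the population.** Let $x_0=z_0=0$ and $\omega=(\beta-1)/(\beta+1)$. For $k=0,\dots,R-2$, make $n$ calls at $\theta_k=\omega x_k+(1-\omega)z_k$. Let $g_k$ be their mean minus $\bar Y$, and update
$$x_{k+1}=\theta_k-g_k/\kappa,\qquad z_{k+1}=qz_k+(1-q)(\theta_k-g_k).\tag{2.1}$$
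This is the triple momentum method of Van Scoy et al. (2018), run with simulated gradients.

**Step 2: Simulate the final batch.** For a sufficiently large constant $C_1=C_1(\kappa)$, let
$$z=z_{R-1},\qquad\rho=C_1(\sqrt d\,q^R+1),\qquad M=e^{\kappa\rho^2},\qquad N=\lceil100n^2M^2/\varepsilon^2\rceil.$$
Make $N$ calls at $z$, obtaining $X_1,\dots,X_N$.

**Step 3: Reweight.** Estimate the likelihood as in Geyer and Thompson (1992), with a floor, and return
$$\hat\Pi(d\theta)\propto\hat W(\theta)^{-n}\,\mathbf 1\{\|\theta-z\|\le\rho\}\,\pi(d\theta),\qquad \hat W(\theta)=\max\Big\{\frac1M,\ \frac1N\sum_{i=1}^Ne^{(\theta-z)^\top(X_i-\bar Y)}\Big\}.$$

The output is an explicit log-concave distribution. When $R=1$, all calls are made at the origin, so the procedure is amortised.

## 3 Theoretical results

We assume $n\ge d\ge2$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\kappa$ and may change between bounds.

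**Assumptions**

- **(A1)** For every $\theta$, the Fisher information satisfies $I\preceq\nabla^2A_h(\theta)\preceq\kappa I$.
- **(A2)** Every $P_{h,\theta}$ satisfies $\mathrm{Var}(f)\le\kappa\,\mathbb E\|\nabla f\|^2$ for smooth square-integrable $f$.

Condition (A1) makes the model identifiable and every posterior strongly log-concave. Condition (A2) is needed only for Theorem 4(ii). The simulators in all our lower bounds satisfy both.

### 3.1 The trade-off between rounds and simulations

**Theorem 1 (Cost of the procedure).** *Suppose (A1) holds and $e^{-d}\le\varepsilon<1$. For every $R\ge1$, the procedure of Section 2.2 has $e_{\rm fix}(h)\le\varepsilon$, with budget*
$$T\le Cn^2\varepsilon^{-2}\exp(Cdq^{2R}).$$

Step 1 ends at distance of order $\sqrt d\,q^R+1$ from the truth, and the cost of reweighting is exponential in the square of that distance. Step 1 uses only one parameter value per round, so one might hope to move faster by using exponentially many. The next theorem rules this out.

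**Theorem 2 (Lower bound for $R$ rounds).** *For every $R$-round procedure with budget $T$, there is an $h$ satisfying (A1) and (A2) such that*
$$e_{\rm fix}(h)\ge1-Cd(T+n)\exp(-cdq^{2R}).$$

Since the same $q$ appears in both theorems, they determine the number of rounds almost exactly.

**Corollary 1 (Number of rounds).** *Fix $\varepsilon\in(0,1)$. Let $R_\star(T)$ be the least number of rounds with which some procedure of budget $T$ has $e_{\rm fix}(h)\le\varepsilon$ for all $h$ satisfying (A1). For all large $d$ and $n^3\le T\le e^d$,*
$$R_\star(T)=\frac{\log(d/\log T)}{2\log(1/q)}+O(1),$$
*where the $O(1)$ term depends only on $\kappa$ and $\varepsilon$.*

For $n$ polynomial in $d$ and large $\kappa$, a polynomial budget thus requires about $\frac12\sqrt\kappa\log d$ rounds. Squaring the budget saves only a bounded number of them.

**Remark 1.** The proof of Theorem 2 shows that even a point estimate misses $\theta_\star$ by order $\sqrt d\,q^R$. The bound therefore also applies to drawing a single posterior sample and to Monte Carlo maximum likelihood. The hard simulators form a known family with at most $d(R+1)$ parameters.

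### 3.2 The cost of amortisation

Rounds cannot remove the exponential cost unless they depend on the observed data.

**Theorem 3 (Amortisation at a fixed population).** *For every amortised procedure with budget $T$, there is an $h$ satisfying (A1) and (A2) such that*
$$e_{\rm fix}(h)\ge1-Cd^{-1/2}-C(T+n)e^{-cd}.$$

The exponent has the right order by Theorem 1 with $R=1$. Amortised methods are often assessed on average over the prior, which changes their cost considerably.

**Theorem 4 (Amortisation at a random population).**

*(i) Let $d\to\infty$ with $d\le n\le\exp(d^{1/4})$. For every amortised procedure with budget $T\le d^{(\log n)/100}$, there is an $h$ satisfying (A1) and (A2) with $e_{\rm avg}(h)\ge1/2-o(1)$.*

*(ii) For every $\varepsilon\in(0,1)$, some amortised procedure with budget $d^{C\log^2(n/\varepsilon)}$ has $e_{\rm avg}(h)\le\varepsilon$ for all $h$ satisfying (A1) and (A2).*

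Table 1 collects the results.

*Table 1: Budgets under (A1) and (A2), for fixed $\varepsilon<1/2$ and $n$ polynomial in $d$. Exponential entries omit polynomial factors.*

| Population | Amortised | $R$ rounds | $C\log d$ rounds |
|---|---|---|---|
| Fixed | $\exp\{\Theta(d)\}$ | $\exp\{\Theta(dq^{2R})\}$ | $O(n^2)$ |
| Random | between $d^{c\log n}$ and $d^{C\log^2n}$ | $\exp\{O(dq^{2R})\}$ | $O(n^2)$ |

## 4 Discussion

The advantage of sequential inference is inherent, and it appears even when every posterior is well conditioned and log-concave. No architecture or training objective can remove it. Our lower bounds extend to any class of simulators containing ours, whereas the upper bounds use the exponential family structure.

Three questions remain. We have not determined the trade-off for $n\ll d$, where the posterior is too wide to be covered cheaply by reweighting from one point. The exponents in Theorem 4 differ by a logarithmic factor. Finally, fewer rounds than in Corollary 1 may suffice when the error is averaged over the prior.

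---

# Supplementary material

Section A discusses earlier work. Sections B and C prove the results of Sections 3.1 and 3.2.

## A Related work

**Simulation-based inference.** Frazier et al. (2024) analyse the accuracy of one-round neural posterior and likelihood estimation. Li and Tang (2026) give non-asymptotic guarantees for learned summaries and report gains from sequential refinement.

The closest lower bound is that of Yan et al. (2026). They show that some approximate minimiser of a pretraining loss fails at a fixed population unless exponentially many datasets are simulated. Their argument adds to the network a bump that no simulated dataset meets. Their exponential family is known, so the result concerns a training rule. Theorem 3 places a bump in the simulator, and hence binds every amortised procedure.

**Parallel optimisation.** Lower bounds on rounds of oracle queries go back to Nemirovski (1994), and Duchi et al. (2018) treat noisy batches. Drori and Taylor (2022) prove that $1-\kappa^{-1/2}$ is the optimal contraction factor for sequential first-order minimisation of smooth strongly convex functions.

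**Our position.** These optimisation bounds do not directly give Theorem 2. Their hard functions are locally independent of the hidden directions, which is impossible for the analytic function $A_h$. Moreover, simulations reveal more than a gradient, and the observed data are themselves draws at the solution. We construct densities for which both sources of information are exponentially small, while retaining the exact contraction factor.

**Techniques.** Lemma B.2 adds gradient errors to the potential argument of Taylor and Drori (2023). The vectors $u_j$ in Section B.2 adapt the construction of Drori and Taylor (2022). Revealing one random direction per round follows Nemirovski (1994), and offsets proportional to the norm of the query appear in Garg et al. (2021). The iterated Poincaré inequality in Section C.3 is used by Li and Liu (2022), and low-degree approximation of score functions by Gatmiry et al. (2024).

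## B Proofs for Section 3.1

If $P$ has density proportional to $e^{-V}$ with $V$ being $a$-strongly convex, then
$$\mathrm{Var}_P(f)\le\frac1a\mathbb E_P\|\nabla f\|^2,\qquad\mathrm{KL}(Q\|P)\le\frac1{2a}\mathbb E_Q\Big\|\nabla\log\frac{dQ}{dP}\Big\|^2.\tag{B.1}$$
See Bobkov and Ledoux (2000). We also use Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, and the elementary bound
$$\mathrm{TV}(P,Q)\le\mathbb E_P|w-1|\quad\text{whenever }dQ\propto w\,dP.\tag{B.2}$$
The following four lemmas are proved in Section B.4.

**Lemma B.1 (Localisation).** *Under (A1), for each $a\ge1$ there is $C_0=C_0(\kappa,a)$ with the following properties. The mean of $n$ draws from any $P_{h,\theta}$ lies within $C_0$ of $\nabla A_h(\theta)$ with probability at least $1-e^{-ad}$. If $\|\theta_\star\|\le2\sqrt d$, then $\mathbb E\,\Pi_h(\|\theta-\theta_\star\|>C_0)\le e^{-ad}$.*

**Lemma B.2 (Momentum with errors).** *Let $f$ have minimiser $\theta_\star$ and satisfy $I\preceq\nabla^2f\preceq\kappa I$. If $\|g_k-\nabla f(\theta_k)\|\le E$ at every step of (2.1), then $\|z_k-\theta_\star\|\le C(q^k\|\theta_\star\|+E)$.*

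**Lemma B.3 (Admissible simulators).** *Let $V$ be $\kappa^{-1}$-strongly convex with a $1$-Lipschitz gradient. Then $h\propto e^{-V}$ satisfies (A1) and (A2). For $X\sim P_{h,\theta}$, the vector $\zeta=\nabla V(X)-\theta$ satisfies $\Pr(u^\top\zeta>t)\le e^{-t^2/2}$ for all unit vectors $u$ and $t>0$.*

For a convex Lipschitz function $\phi$ on $\mathbb R^d$, define
$$V_\phi(x)=\frac{\|x\|^2}2-\min_p\Big\{\phi(p)+\frac{\|x-p\|^2}{2\lambda}\Big\},$$
and let $p_\phi(x)$ be the minimiser. The minimum is the Moreau envelope of $\phi$. It is convex, and its gradient $w=(x-p_\phi(x))/\lambda$ is $\lambda^{-1}$-Lipschitz and belongs to $\partial\phi(p_\phi(x))$. As $1-\lambda^{-1}=\kappa^{-1}$, Lemma B.3 applies to $V_\phi$.

We write $P_{\phi,\theta}$ for the resulting family. Since $\nabla V_\phi(x)=x-w$, a draw $X\sim P_{\phi,\theta}$ satisfies
$$p_\phi(X)=\theta+\zeta-\frac w{\kappa-1},\qquad w\in\partial\phi(p_\phi(X)).\tag{B.3}$$

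**Lemma B.4 (Comparison).** *Let $\phi'\le\phi$ be convex and $L$-Lipschitz, and let $p=p_{\phi'}(X)$ with $X\sim P_{\phi',\theta}$. Then*
$$\mathrm{TV}(P_{\phi,\theta},P_{\phi',\theta})\le L\big[\kappa\Pr\{\phi(p)>\phi'(p)\}\big]^{1/2}.$$

### B.1 Proof of Theorem 1

We locate the centre $z$ and then control the reweighting error.

**Step 1: The centre.** The initial reduction of $R$ ensures $R\le Cd$ and increases $dq^{2R}$ by at most one. The budget $n(R-1)+N$ therefore obeys the stated bound.

Choose $a=a(\kappa)$ in Lemma B.1 so that $(R+1)e^{-ad}\le e^{-d}/2$. Let $\mathcal E$ be the event that $\bar Y$ and the $R-1$ simulated means each lie within $C_0$ of their population means. Then $\Pr(\mathcal E^c)\le Re^{-ad}$.

On $\mathcal E$, Lemma B.2 applies to $f(\theta)=A_h(\theta)-\theta^\top\nabla A_h(\theta_\star)$ with $E=2C_0$. For large $C_1$, we obtain $\|z-\theta_\star\|\le\rho/2$ and $C_0\le\rho/2$. Hence the ball $B=\{\theta:\|\theta-z\|\le\rho\}$ contains the ball of radius $C_0$ about $\theta_\star$, and $\|\nabla A_h(z)-\bar Y\|\le\kappa\rho$.

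**Step 2: The weights.** Condition on a history in $\mathcal E$. The posterior is proportional to $W^{-n}\pi$, where
$$W(\theta)=\exp\{A_h(\theta)-A_h(z)-(\theta-z)^\top\bar Y\}.$$
Fix $\theta\in B$. Taylor's theorem gives $M^{-1}\le W(\theta)\le M^2$. Let $\bar L$ be the mean of $L_i=(dP_{h,\theta}/dP_{h,z})(X_i)$. Then
$$\Lambda:=\frac{\hat W(\theta)}{W(\theta)}=\max\Big\{\frac1{MW(\theta)},\bar L\Big\},$$
and the first entry lies in $[M^{-3},1]$.

The $L_i$ are nonnegative with mean one, and
$$\mathbb EL_i^2=\exp\{A_h(2\theta-z)-2A_h(\theta)+A_h(z)\}\le M.$$
Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{s(1-\bar L)}\le e^{s^2M/(2N)}$ for $s\ge0$. In particular, $\Pr(\bar L<1/2)\le e^{-N/(8M)}$. Also,
$$|\Lambda^{-n}-1|\le\begin{cases}n(\bar L-1),&\bar L\ge1,\\2n(1-\bar L)e^{2n(1-\bar L)},&1/2\le\bar L<1,\\M^{3n},&\bar L<1/2.\end{cases}$$
By Cauchy–Schwarz and the choice of $N$,
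$$\mathbb E|\Lambda^{-n}-1|\le n\sqrt{M/N}\,\big(1+2e^{4n^2M/N}\big)+M^{3n}e^{-N/(8M)}\le\varepsilon/2.$$

**Step 3: Conclusion.** We have $d\hat\Pi\propto\Lambda^{-n}d\Pi_h(\cdot\mid B)$. By (B.2) and Fubini's theorem, the conditional expectation of $\mathrm{TV}\{\hat\Pi,\Pi_h(\cdot\mid B)\}$ is at most $\varepsilon/2$ on $\mathcal E$. Adding $\Pr(\mathcal E^c)$ and the posterior mass outside $B$ gives
$$e(h,\theta_\star)\le\varepsilon/2+(R+1)e^{-ad}\le\varepsilon.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

We hide $\theta_\star$ in $R+1$ orthogonal directions, so that each round reveals at most one direction and the observed data reveal none.

Let $C_0$ be given by Lemma B.1 with $a=1$, and set
$$m=R+1,\qquad b=\frac{\sqrt d\,q^m}{\beta^3},\qquad t=\frac{bq}{18\beta},\qquad\eta=\frac t{\sqrt d}.$$
We may assume that $dq^{2R}$ exceeds a large constant, since otherwise the claim is vacuous for large $C$. Thus $m\le d/2$ and $b\ge2C_0$.

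**Step 1: The simulator.** Let $\delta_{m+1}=0$ and $\delta_j=(\delta_{j+1}+b)/q$ for $j\le m$. Put $S_j=\sum_{i\ge j}\delta_i$ and $Q_j=\sum_{i\ge j}\delta_i^2$. Since $\delta_{j+1}\le q\delta_j$ and $\delta_1\le\beta bq^{-m}$,
$$S_j\le\beta\delta_j,\qquad(1-q^2)Q_j\le\delta_j^2,\qquad\beta S_1\le\sqrt d.\tag{B.4}$$
Take orthonormal vectors $v_1,\dots,v_m$ and put $v_{m+1}=0$. For $j\le m+1$, define
$$u_j=\sum_{i<j}\delta_iv_i+\beta\delta_jv_j,\qquad\ell_j(p)=u_j^\top p+\frac\beta{\beta+1}Q_j+2\beta S_jH(p),$$
where $H(p)=\eta\|p\|+5\lambda t$. Let
$$\phi_j=\max_{i\le j}\ell_i,\qquad\phi=\phi_{m+1},\qquad\theta_\star=-u_{m+1}.$$
The simulator is $P_{\phi,\theta}$. The function $\phi_j$ depends only on $v_1,\dots,v_j$.

By (B.4), $\|u_j\|\le\sqrt d$, and every subgradient of $\phi_j$ lies within $2\beta S_1\eta\le2t$ of the convex hull of $u_1,\dots,u_j$. In particular, $\|\theta_\star\|\le\sqrt d$, and all the functions $\ell_j$ and $\phi_j$ are convex and $3\sqrt d$-Lipschitz. Write
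$$\tau=3\sqrt{\kappa d(2m+1)}\,e^{-t^2/4}.$$

**Step 2: A round reveals one direction.** For $j\le m$, call $\theta$ *$j$-regular* if $|v_i^\top\theta|\le\eta\|\theta\|$ for all $i\ge j$. We claim that every such $\theta$ satisfies
$$\mathrm{TV}(P_{\phi,\theta},P_{\phi_j,\theta})\le\tau.\tag{B.5}$$

Draw $X\sim P_{\phi_j,\theta}$ and write $p=p_{\phi_j}(X)$ as in (B.3). By Lemma B.3, with probability at least $1-(2m+1)e^{-t^2/2}$, we have $|v_i^\top\zeta|\le t$ for all $i$ and $\theta^\top\zeta\ge-t\|\theta\|$. On this event, projecting (B.3) onto $\theta$ gives
$$\|\theta\|\le\|p\|+t+\frac{3\sqrt d}{\kappa-1}.$$
The subgradient satisfies $v_j^\top w\le\beta\delta_j+2t$, and $|v_i^\top w|\le2t$ for $i>j$. Moreover, as $\eta\le1$,
$$\eta\|\theta\|+t+\frac{2t}{\kappa-1}\le\eta\|p\|+2t+\frac{5t}{\kappa-1}\le H(p).$$
Consequently, (B.3) gives, for $j\le i\le m$,
$$v_i^\top p\ge-H(p)-\frac{\beta\delta_i}{\kappa-1},\qquad v_{i+1}^\top p\le H(p).$$
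Since $\beta(\beta-1)/(\kappa-1)=\beta/(\beta+1)$, it follows that
$$\ell_{i+1}(p)-\ell_i(p)=-(\beta-1)\delta_iv_i^\top p+\beta\delta_{i+1}v_{i+1}^\top p-\frac{\beta\delta_i^2}{\beta+1}-2\beta\delta_iH(p)\le0.$$
Thus $\phi(p)=\phi_j(p)$, and Lemma B.4 proves (B.5).

**Step 3: The data reveal nothing.** We claim that
$$\mathrm{TV}\{P_{\phi,\theta_\star},\mathcal N(0,I)\}\le\tau.\tag{B.6}$$
For the linear function $\phi'(p)=\ell_{m+1}(p)=u_{m+1}^\top p$, we have $P_{\phi',\theta_\star}=\mathcal N(0,I)$ and $p=p_{\phi'}(X)=X-\lambda u_{m+1}$.

With probability at least $1-(2m+1)e^{-t^2/2}$, we have $|v_i^\top X|\le t$ for all $i$ and $\|X\|\le2\sqrt d$. On this event $H(p)\le8\lambda t$. Using $u_j-u_{m+1}=\beta\delta_jv_j-\sum_{i\ge j}\delta_iv_i$ and (B.4), we obtain, for $j\le m$,
$$\begin{aligned}\ell_j(p)-\ell_{m+1}(p)&\le2\beta t\delta_j-\lambda(\beta\delta_j^2-Q_j)+\frac\beta{\beta+1}Q_j+16\lambda\kappa t\delta_j\\&\le18\lambda\kappa t\delta_j-\lambda\beta\{\delta_j^2-(1-q^2)Q_j\}.\end{aligned}$$
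The second line uses the identity $\lambda+\beta/(\beta+1)=\lambda\beta(1-q^2)$, which is where the exact value of $q$ matters. By (B.4) applied to $Q_{j+1}$,
$$\delta_j^2-(1-q^2)Q_j\ge q^2\delta_j^2-\delta_{j+1}^2=b(q\delta_j+\delta_{j+1})\ge bq\delta_j.$$
As $18\kappa t=\beta bq$, we conclude that $\ell_j(p)\le\ell_{m+1}(p)$ for every $j$. Lemma B.4 proves (B.6).

**Step 4: Coupling.** Draw $(v_1,\dots,v_m)$ uniformly among orthonormal systems. After the last round, draw $\tilde\theta\sim\hat\Pi$ and regard it as a call in round $m$.

Consider an *ideal experiment*, in which the data are standard normal and calls in round $j\le R$ are answered by $P_{\phi_j,\theta}$. Condition on $v_1,\dots,v_{j-1}$ and the history up to the choice of the calls in round $j$. Each $v_i$ with $i\ge j$ is then uniform on the unit sphere of a subspace of dimension at least $d/2$.

A uniform unit vector in $\mathbb R^k$ has a given coordinate exceeding $\eta$ in absolute value with probability at most $2e^{-k\eta^2/2}$. Hence, except with probability $2m(T+1)e^{-t^2/4}$, every call in each round $j\le m$ is $j$-regular.

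Given the directions, couple the real and ideal experiments draw by draw. By (B.5) and (B.6), each observation and each regular call breaks the coupling with probability at most $\tau$. In the real experiment, therefore,
$$\Pr(\tilde\theta\text{ is not }m\text{-regular})\le(T+n)\tau+2m(T+1)e^{-t^2/4}\le Cd(T+n)e^{-t^2/4}.$$

If $\|\tilde\theta-\theta_\star\|\le b/2$, then $\|\tilde\theta\|\le2\sqrt d$ and $|v_m^\top\tilde\theta|\ge\delta_m-b/2>2t$. So $\tilde\theta$ is not $m$-regular. The true posterior gives this ball expected mass at least $1-e^{-d}$ by Lemma B.1. Thus the error, averaged over the directions, is at least
$$1-e^{-d}-Cd(T+n)e^{-t^2/4}.$$
Some choice of directions attains this bound. Since $t=\sqrt d\,q^{R+2}/(18\kappa^2)$, the theorem follows. $\blacksquare$

### B.3 Proof of Corollary 1

If the error is at most $\varepsilon$, Theorem 2 and $T\ge n\ge d$ give $dq^{2R}\le C'\log T$ for some $C'=C'(\kappa,\varepsilon)$. Conversely, for large $d$, the factor $Cn^2\varepsilon^{-2}$ in Theorem 1 is at most $T^{5/6}$. The budget $T$ then suffices whenever $Cdq^{2R}\le(\log T)/6$. Taking logarithms proves the claim. $\blacksquare$

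### B.4 Proofs of the technical lemmas

**Proof of Lemma B.1.** By (A1), the centred sample mean $\xi$ satisfies $\mathbb Ee^{u^\top\xi}\le e^{\kappa\|u\|^2/(2n)}$. Integrating over $u\sim\mathcal N\{0,nI/(2\kappa)\}$ gives $\mathbb Ee^{n\|\xi\|^2/(4\kappa)}\le2^{d/2}$. Markov's inequality and $n\ge d$ prove the first claim.

The negative log posterior has Hessian between $(n+1)I$ and $\kappa(n+1)I$. By strong convexity, its minimiser $\theta^\circ$ satisfies
$$\|\theta^\circ-\theta_\star\|\le\|\bar Y-\nabla A_h(\theta_\star)\|+\|\theta_\star\|/n.$$
Comparing Gaussian integrals gives $\int e^{(n+1)\|\theta-\theta^\circ\|^2/4}\,d\Pi_h\le(2\kappa)^{d/2}$. The second claim follows from Markov's inequality and the first claim, after enlarging $C_0$. $\blacksquare$

**Proof of Lemma B.2.** The recursion commutes with translations, so we move the minimiser to the origin. Then $F=f-f(0)-\|\cdot\|^2/2$ is convex, and its gradient $s$ is $(\kappa-1)$-Lipschitz with $s(0)=0$. Define
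$$r(\theta)=\theta-\frac{s(\theta)}{\kappa-1},\qquad\psi(\theta)=F(\theta)-\frac{\|s(\theta)\|^2}{2(\kappa-1)}.$$
By Theorem 2.1.5 of Nesterov (2018),
$$F(x)\ge F(y)+s(y)^\top(x-y)+\frac{\|s(x)-s(y)\|^2}{2(\kappa-1)}.$$
This rearranges to $\psi(y)-\psi(x)\le s(y)^\top\{r(y)-r(x)\}$. Taking $y=0$ shows that $\psi\ge0$.

Let a subscript $k$ denote evaluation at $\theta_k$. For $k\ge1$, take $y=\theta_k$ and combine the cases $x=0$ and $x=\theta_{k-1}$ with weights $1-q^2$ and $q^2$. This gives
$$\psi_k-q^2\psi_{k-1}\le s_k^\top(r_k-q^2r_{k-1}).\tag{B.7}$$
Write $e_k=g_k-\nabla f(\theta_k)$ and $\tilde z=qz_k-s_k/\beta$. From (2.1),
$$z_{k+1}=\tilde z-e_k/\beta,\qquad\lambda x_k=r_{k-1}-\frac{e_{k-1}}{\kappa-1}.$$
Since $\omega=\lambda q^2$ and $1-\omega=2\lambda q/\beta$,
$$r_k-q^2r_{k-1}=\lambda\Big(\frac{2qz_k}\beta-\frac{s_k}\kappa\Big)-\frac{q^2e_{k-1}}{\kappa-1}.$$
The inner product of $s_k$ with the bracket equals $q^2\|z_k\|^2-\|\tilde z\|^2$.

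Put $a_k^2=\psi_{k-1}/\lambda+\|z_k\|^2$ and $\tilde a^2=\psi_k/\lambda+\|\tilde z\|^2$. Then (B.7) and $s_k=\beta(qz_k-\tilde z)$ give
$$\tilde a^2-q^2a_k^2\le\frac{E\|s_k\|}\kappa\le\frac E\beta(qa_k+\tilde a).$$
Hence $a_{k+1}\le\tilde a+E/\beta\le qa_k+2E/\beta$, and so $\|z_k\|\le q^{k-1}a_1+2E$. Finally, $a_1\le C(\|z_0\|+E)$, where $\|z_0\|$ is the initial distance to the minimiser. $\blacksquare$

**Proof of Lemma B.3.** Inequality (B.1) gives (A2), and hence the upper bound in (A1). By the smoothness of $V$, the density $f$ of $P_{h,\theta}$ satisfies
$$f(x-u)\ge f(x)\exp\big[u^\top\{\nabla V(x)-\theta\}-\|u\|^2/2\big].$$
Integrating gives $\mathbb Ee^{u^\top\zeta}\le e^{\|u\|^2/2}$. This implies the tail bound, and also $\mathrm{Var}(u^\top\zeta)\le1$ for unit $u$. Integration by parts gives $\mathrm{Cov}(u^\top X,u^\top\zeta)=1$, so $\mathrm{Var}(u^\top X)\ge1$ by Cauchy–Schwarz. $\blacksquare$

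**Proof of Lemma B.4.** If $\phi(p)=\phi'(p)$, then $p$ is also the minimiser defining $V_\phi(X)$, because $\phi\ge\phi'$. In that case $\nabla V_\phi(X)=\nabla V_{\phi'}(X)$. Otherwise the gradients differ by at most $2L$. By (B.1),
$$\mathrm{KL}(P_{\phi',\theta}\|P_{\phi,\theta})\le2\kappa L^2\Pr\{\phi(p)>\phi'(p)\},$$
and Pinsker's inequality completes the proof. $\blacksquare$

## C Proofs for Section 3.2

### C.1 Proof of Theorem 3

We add a bump that the simulations miss and whose slope the data do not reveal. Let $t=\sqrt d/(64\lambda)$. Draw a uniform unit vector $v$ and an independent $s$, uniform on $[8t,16t]$. Set
$$\phi_0(p)=t(\|p\|+\sqrt d),\qquad\phi_1(p)=sv^\top p,\qquad\phi=\max(\phi_0,\phi_1),\qquad\theta_\star=(\sqrt d-s)v.$$
These functions are convex and $\sqrt d$-Lipschitz. Write $\tau=\sqrt{2\kappa d}\,e^{-t^2/4}$.

Suppose that $|v^\top\theta|\le\|\theta\|/16$, and let $p=p_{\phi_0}(X)$ with $X\sim P_{\phi_0,\theta}$. In (B.3) we have $\|w\|\le t$. By Lemma B.3, with probability at least $1-2e^{-t^2/2}$, both $v^\top p\le\|\theta\|/16+\lambda t$ and $\|p\|\ge\|\theta\|-\lambda t$ hold. Then
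$$\phi_1(p)\le t\|p\|+17\lambda t^2\le\phi_0(p).$$
Lemma B.4 gives $\mathrm{TV}(P_{\phi,\theta},P_{\phi_0,\theta})\le\tau$.

Next, $P_{\phi_1,\theta_\star}=\mathcal N(\sqrt d\,v,I)$. Under this law, $p=p_{\phi_1}(X)=(\sqrt d-\lambda s)v+\xi$, where $\xi$ is standard normal and $\lambda s\le\sqrt d/4$. With probability at least $1-2e^{-t^2/2}$, we have $v^\top p\ge\sqrt d/2$ and $\|p\|\le3\sqrt d$. Then $\phi_1(p)\ge4t\sqrt d\ge\phi_0(p)$, so Lemma B.4 gives $\mathrm{TV}\{P_{\phi,\theta_\star},\mathcal N(\sqrt d\,v,I)\}\le\tau$.

Consider the ideal experiment with simulator $P_{\phi_0,\theta}$ and data from $\mathcal N(\sqrt d\,v,I)$. The calls precede the data, so they are independent of $v$. Each violates $|v^\top\theta|\le\|\theta\|/16$ with probability at most $2e^{-d/512}$. The real and ideal experiments can therefore be coupled with failure probability at most $C(T+n)e^{-cd}$.

In the ideal experiment, $s$ is independent of $(v,\tilde\theta)$, where $\tilde\theta\sim\hat\Pi$. Hence $\Pr(\|\tilde\theta-\theta_\star\|\le C_0)\le2C_0/(8t)$. By Lemma B.1 with $a=1$, the true posterior gives this ball expected mass at least $1-e^{-d}$. The claimed bound thus holds on average over $(v,s)$, and so for some $(v,s)$. $\blacksquare$

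### C.2 Proof of Theorem 4(i)

We draw a random simulator and show that a shift of one coordinate of $\theta_\star$ can be cancelled by an undetectable change of the simulator. Set
$$J=\lfloor\sqrt d\rfloor,\quad k=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\quad L=\log d,\quad\Delta=\frac L{\sqrt n},\quad\alpha=\frac1{L^2k^3\sqrt J},\quad\gamma=\frac{2\kappa}{\kappa+1}.$$
For large $d$, we have $kJ<d$, $11^k\le n^{1/8}$ and $T\le J^{k/2}$.

**Step 1: A random simulator.** Single out a coordinate $x_0$ and $k$ disjoint blocks $x^{(1)},\dots,x^{(k)}$, each of $J$ other coordinates. Let $\Phi(y)=J^{-1/2}(\sin y_i)_{i\le J}$ and $\chi(x_0)=L\sin(x_0/L)$. For a tensor $\sigma\in(\mathbb R^J)^{\otimes k}$ with independent standard normal entries, define
$$U_\sigma(x)=\alpha\Big\langle\sigma,\bigotimes_{j=1}^k\Phi(x^{(j)})\Big\rangle,\qquad h_\sigma(dx)\propto\exp\Big\{-\frac{\|x\|^2}{2\gamma}+\chi(x_0)U_\sigma(x)\Big\}dx.$$

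Call $\sigma$ *valid* if $|\langle\sigma,y_1\otimes\dots\otimes y_k\rangle|\le6k\sqrt J$ for all unit vectors $y_j$. The supremum is at most twice the maximum over a product of $(2k)^{-1}$-nets, which has at most $(5k)^{kJ}$ points. By a union bound, $\sigma$ is valid with probability $1-o(1)$.

The map $\Phi$ and its first two derivatives along unit directions have norm at most one. For valid $\sigma$, it follows that $|\chi U_\sigma|\le6/L$ and $\|\nabla^2(\chi U_\sigma)\|_{\rm op}\le24/L$. Since $\kappa^{-1}<\gamma^{-1}<1$, Lemma B.3 applies to $h_\sigma$ for large $d$. Moreover, $P_{h_\sigma,\theta}$ has density at most $2$ relative to $\mathcal N(\gamma\theta,\gamma I)$.

**Step 2: The shift.** Draw $\theta_\star\sim\pi$ independently of $\sigma$. Put $\mu=\gamma\theta_\star$ and $a_j=e^{-\gamma/2}\|\Phi(\mu^{(j)})\|^2$. We have $1<\gamma<2$ and $\mathbb E\sin^2\mu_i>0.4$. By Hoeffding's inequality, the event $\mathcal G=\{\min_ja_j\ge1/11\}$ has probability $1-o(1)$. Define
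$$\sigma'=\sigma+\mathbf 1_{\mathcal G}\,\frac\Delta\alpha\bigotimes_{j=1}^k\frac{\Phi(\mu^{(j)})}{a_j},\qquad\theta_\star'=\theta_\star-\Delta e_0,$$
where $e_0$ is the basis vector of the coordinate $x_0$.

Given the other coordinates of $\theta_\star$, this shifts the standard normal vector $(\sigma,\theta_{\star,0})$ by at most
$$\Delta+\Delta11^k/\alpha\le\Delta+L^3k^3n^{-1/8}=o(1).$$
Hence the laws of $(\sigma,\theta_\star)$ and $(\sigma',\theta_\star')$ differ by $o(1)$ in total variation. In particular, $\sigma'$ is valid with probability $1-o(1)$. We also have $U_{\sigma'}=U_\sigma+g$, where
$$g=\mathbf 1_{\mathcal G}\,\Delta\prod_{j=1}^kF_j,\qquad F_j(x)=\Phi(x^{(j)})^\top\Phi(\mu^{(j)})/a_j.$$

**Step 3: The simulations miss the shift.** We have $|\chi g|\le L\Delta11^k=o(1)$. By (B.2), the laws of a call at $\theta$ under $h_\sigma$ and $h_{\sigma'}$ differ by at most $2L\int|g|\,dP_{h_\sigma,\theta}$.

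The variables $\sin\mu_i$ are independent and centred. For every fixed $x$, averaging over $\theta_\star$ therefore gives $\mathbb Eg(x)^2\le\Delta^2121^kJ^{-k}$. Under $h_\sigma$, the calls of an amortised procedure are independent of $\theta_\star$. Coupling call by call, the expected total variation distance between the two simulation histories is at most
$$2TL\Delta11^kJ^{-k/2}=o(1).$$

**Step 4: The data miss the shift.** Suppose that $\mathcal G$ holds and both tensors are valid. Let $P=P_{h_\sigma,\theta_\star}$ and $P'=P_{h_{\sigma'},\theta_\star'}$. Up to an additive constant, $\log(dP'/dP)=\chi(x_0)g(x)-\Delta x_0$. Its squared gradient norm is at most
$$2(g-\Delta)^2+\Delta^2x_0^4/L^4+L^2\|\nabla g\|^2.$$
Under $\mathcal N(\mu,\gamma I)$, the $F_j$ are independent with mean one and variance at most $121/J$. They also satisfy $\|\nabla F_j\|^2\le121/J$. As $k/J\to0$, both $(g-\Delta)^2$ and $\|\nabla g\|^2$ have expectation at most $C\Delta^2k/J$. By (B.1) and the density bound in Step 1,
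$$n\,\mathrm{KL}(P\|P')\le C\Big\{\frac{L^4k}J+\frac{1+\theta_{\star,0}^4}{L^2}\Big\}.$$
The right side has expectation $o(1)$, because $k\le d^{1/4}$. By Pinsker's inequality, the expected total variation distance between the two laws of $\mathcal D_n$ is $o(1)$.

**Step 5: Conclusion.** Run the procedure on $(h_\sigma,\theta_\star)$ and draw $\tilde\theta\sim\hat\Pi$. Steps 2–4 show that the events
$$|\tilde\theta_0-\theta_{\star,0}|<\Delta/2\qquad\text{and}\qquad|\tilde\theta_0-\theta_{\star,0}+\Delta|<\Delta/2$$
have the same probability up to $o(1)$. They are disjoint, so the first has probability at most $1/2+o(1)$.

For valid $\sigma$, a draw from the true posterior and $\theta_\star$ are independent and identically distributed given $(\sigma,\mathcal D_n)$. By (B.1), each coordinate has posterior variance at most $1/n$. A true posterior draw thus satisfies the first event with probability at least $1-8/L^2$. Averaging over $\sigma$, some valid $\sigma$ has $e_{\rm avg}(h_\sigma)\ge1/2-o(1)$. $\blacksquare$

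### C.3 Proof of Theorem 4(ii)

We approximate the mean map $m=\nabla A_h$ by a polynomial, estimate that polynomial, and transfer the error to the posterior. Write $\|\cdot\|_\pi$ for the $L_2(\pi)$ norm.

**Step 1: Polynomial approximation.** Fix $\theta$. Let $a_j(x)$ be the tensor of $j$th derivatives in $u$, at $u=0$, of $(dP_{h,\theta+u}/dP_{h,\theta})(x)$. Then $a_0=1$, and $a_j$ has mean zero under $P_{h,\theta}$ for $j\ge1$.

For a symmetric tensor $S$ with slices $S_i$, Leibniz's rule gives $\partial_{x_i}\langle S,a_j\rangle=j\langle S_i,a_{j-1}\rangle$. By (A2) and induction,
$$\mathbb E\langle S,a_j\rangle^2\le\kappa j^2\sum_i\mathbb E\langle S_i,a_{j-1}\rangle^2\le\kappa^j(j!)^2\|S\|_F^2.$$
The quantity $\langle S,\nabla^jm_i(\theta)\rangle$ is the covariance of $x_i$ and $\langle S,a_j\rangle$. Hence $\|\nabla^jm_i(\theta)\|_F^2\le\kappa^{j+1}(j!)^2$.

If $f_l$ denotes the degree-$l$ Hermite component of $f$, then
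$$\mathbb E_\pi\|\nabla^jf\|_F^2=\sum_ll(l-1)\cdots(l-j+1)\|f_l\|_\pi^2.$$
With $K=\lceil2e\kappa j^2\rceil$, the projection $m_{\le K}$ onto degrees at most $K$ therefore satisfies
$$\|m-m_{\le K}\|_\pi^2\le\kappa d(2\kappa j^2/K)^j\le\kappa de^{-j}.$$
We take $j=\lceil\log(8\kappa dn/\varepsilon^2)\rceil$. Then this bound is at most $\varepsilon^2/(8n)$, and $K\le C\log^2(n/\varepsilon)$.

**Step 2: Estimation.** Obtain $X_0$ from a call at the origin, and $X_i$ from calls at independent $\theta_i\sim\pi$, for $i\le N$. With $H_\nu$ the orthonormal Hermite polynomials, set
$$\hat m=X_0+\sum_{|\nu|\le K}\Big\{\frac1N\sum_{i=1}^N(X_i-X_0)H_\nu(\theta_i)\Big\}H_\nu.$$
Given $X_0$, this is unbiased for $m_{\le K}$. By (A1), $\mathbb E(\|X_i-X_0\|^2\mid\theta_i)\le2\kappa d+\kappa^2\|\theta_i\|^2$. Since $\mathbb E_\pi(\|\theta\|^2H_\nu^2)=d+2|\nu|$,
$$\mathbb E\|\hat m-m_{\le K}\|_\pi^2\le C(d+K)(d+1)^K/N.$$
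Thus a budget $N+1\le d^{C\log^2(n/\varepsilon)}$ suffices for $\mathbb E\|\hat m-m\|_\pi\le\varepsilon/(2\sqrt n)$.

**Step 3: Transfer.** Choose $h'$ satisfying (A1) whose mean map minimises the distance to $\hat m$ up to $\varepsilon/\sqrt n$. The choice can be made measurably from a countable dense set of mean maps. Then $\mathbb E\|\nabla A_{h'}-m\|_\pi\le2\varepsilon/\sqrt n$. Return $\hat\Pi=\Pi_{h'}$. By (B.1),
$$\mathrm{KL}(\Pi_h\|\Pi_{h'})\le\frac n2\int\|\nabla A_{h'}-m\|^2\,d\Pi_h.$$
When $\theta_\star\sim\pi$, the posterior $\Pi_h$ averages to $\pi$, and $h'$ is independent of the data. Pinsker's and Jensen's inequalities now give
$$e_{\rm avg}(h)\le\frac{\sqrt n}2\,\mathbb E\|\nabla A_{h'}-m\|_\pi\le\varepsilon.\qquad\blacksquare$$
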